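# Multiple Source Adaptation with Unknown Sources and Arbitrary Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for multiple source adaptation depend on the divergence between the target and the mixtures of the sources, and the rules that achieve them need the source distributions. We show that for Markov sources one can compete with the best mixture in quasi-polynomial time, without knowing the sources and with no assumption on the target. Given samples from any distribution $P$ on strings of length $n$ over $V$ symbols, our algorithm returns in time $\exp(\mathrm{polylog}(nVk/\epsilon))$ a model whose log-loss on $P$ exceeds that of the best mixture of $k$ Markov chains by at most $\epsilon$. This holds even when every such mixture is at relative entropy of order $n$ from $P$. The result extends to graphical models on a known graph of polylogarithmic treewidth. We derive from it a transfer bound in terms of the Rényi divergence, and a combining rule, learned from pooled data without domain labels, that is accurate on every hidden source.

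## 1 Introduction

In *multiple source adaptation*, a learner combines predictors built for several domains into one for a new domain. Mansour, Mohri and Rostamizadeh [21] showed that the predictors should be weighted at each point by the source distributions $Q_1,\dots,Q_k$. In [22] they treated an arbitrary target $P$. Their method finds the mixture $Q_\lambda=\sum_i\lambda_iQ_i$ closest to $P$ in Rényi divergence and uses the corresponding *distribution weighted combination*. Later work gave algorithms for the weights, covered the log-loss, and replaced densities by domain classifiers [16, 9].

In all of this work the sources are given, through their distributions or through samples identified by domain. Often they are not. Moreover, the models used for them, such as the bigram models of [22], describe real data poorly. This raises the question of minimizing the divergence over the sources as well as the weights. Can one efficiently do as well as the best mixture of *any* $k$ Markov sources, on a target that may be far from all such mixtures?

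For the relative entropy, this is maximum likelihood for a misspecified mixture. It is also the problem of competing with the best distribution weighted combination of next-symbol predictors, since

$$Q_\lambda(x_t\mid x_{<t})=\sum_i\frac{\lambda_iQ_i(x_{<t})}{Q_\lambda(x_{<t})}\,Q_i(x_t\mid x_{<t}).$$

Statistical guarantees are classical, but the greedy method of Li and Barron [19] solves a non-convex problem at each step.

The published algorithms that we know of assume that the data follow the model, or nearly so. Mixtures of $k$ binary product distributions can then be learned in time $(n/\epsilon)^{O(k^3)}$ [11] or $O_k((n/\epsilon)^{O(k^2)})$ [8]. Results for mixtures of Markov chains and graphical models further require separation, mixing or rank conditions [2, 15, 17]. Quasi-polynomial algorithms are known for well-specified mixtures of spherical Gaussians [10, 12]. Robustness in total variation would not answer our question, since a slight modeling error in each symbol can put $P$ at distance nearly one from every mixture.

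This paper answers the question positively. Let $\mathcal Q_k$ be the set of mixtures of $k$ Markov chains, with arbitrary and possibly time-dependent transitions. For **every** distribution $P$, we compute from samples, in time $\exp(\mathrm{polylog}(nVk/\epsilon))$, a distribution $\widehat P$ such that

$$D_1(P\|\widehat P)\le\min_{Q\in\mathcal Q_k}D_1(P\|Q)+\epsilon. \tag{1}$$

The distribution $\widehat P$ can be evaluated and sampled, but it need not be a mixture of chains. A polynomial running time would be surprising: even for well-specified mixtures of product distributions, statistical query algorithms need time $n^{\Omega(\log k)}$ (see [8]).

The algorithm proceeds by divide and conquer on the coordinates and maintains a list of approximate sources. Merging two halves squares the length of the list, which must then be shortened. We show how to shorten it while losing track of any given source only on a set of tiny mass. An arbitrary target may be concentrated on exactly that set. In that case a convex program assigns the data a far higher likelihood than the source does, and this surplus pays for forgetting the source during the rest of the recursion.

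Several ideas are borrowed. Alternating between a list of centers and piecewise polynomial fits appears in [12], and a cover is maintained over growing sets of coordinates in [3]. Sandwiching polynomials carry guarantees from an ideal distribution to the actual one in testable learning [13]. Our fitting step enforces a version of the optimality condition for mixture likelihoods [20, 19], and our rounding step resembles hierarchical tensor truncation [14].

Section 2 gives the definitions. Section 3 shows how to turn a bound on the mass of a function into a guarantee on an arbitrary target. Section 4 shows how to shorten a list of sources. Section 5 proves (1) and a bound in terms of the Rényi divergence. Section 6 derives the combining rule.

## 2 Preliminaries

### 2.1 Sources and Models

Let $\mathcal X=\Sigma^n$ with $|\Sigma|=V\ge2$. By adding unused symbols, we assume that $V$ is a power of two. The coordinates are the nodes of a known rooted tree with at most $L$ levels and at most two children per node. We number them in preorder, so the subtree $I_t$ of node $t$ is an interval starting at $t$. The *context* $c_t(x)$ lists the values of $x$ at the proper ancestors of $t$. A *source* is a distribution of the form

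$$Q(x)=\prod_tq_t(x_t\mid c_t(x)).$$

Fixing the context $c$ of $t$ gives a source $Q_t^c$ on $I_t$. A missing child is treated as an empty subtree, which has one assignment and one source. From now on, $\mathcal Q_k$ denotes the set of mixtures of $k$ sources.

Markov chains are sources with $L=O(\log n)$: put the middle position at the root and recurse on the two halves. More generally, recursing on balanced separators covers all graphical models on a known graph of treewidth $w$, with $L=O((w+1)\log n)$.

Fix $\delta\in(0,1/10]$, and let

$$\Lambda=L+\ln(nV/\delta),\qquad b=\lceil\log_2(nV/\delta)\rceil.$$

A source is *regular* if all its table entries are positive multiples of $2^{-b}$. Every source $Q$ has a regular version $Q^\circ\ge(1-\delta)Q$. To obtain it, multiply each entry by $1-V2^{-b}$, round up to a positive multiple of $2^{-b}$, and add the remaining mass of each table to one entry. For a list $\mathcal N$ of sources, we write $\mathcal N^*(x)=\max_{\nu\in\mathcal N}\nu(x)$.

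A *model* is a distribution $R$ of full support together with a procedure computing $R(x_t\mid x_{<t})$. Models can be evaluated, sampled given any prefix, and mixed. We count arithmetic operations, square roots, random numbers and calls to input procedures at unit cost. Every time bound also covers the evaluation of the output. The notation $\mathrm{poly}$ hides only universal constants.

### 2.2 Divergences

For $\alpha>1$, the exponential of the Rényi divergence is

$$d_\alpha(P\|Q)=\Big[\sum_xP^\alpha(x)Q^{1-\alpha}(x)\Big]^{\frac1{\alpha-1}},$$

and $d_\alpha(P\|\mathcal Q_k)$ is its minimum over $\mathcal Q_k$. The relative entropy is $D_1(P\|Q)=\mathrm E_P\ln(P/Q)$. We also use $H(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$, whose square root is a metric.

Losses other than the log-loss take values in $[0,1]$. We write $\mathcal L_P(h,f)$ for the expected loss under $P$ of a hypothesis $h$ against a labeling function $f$.

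### 2.3 Polynomials and Circuits

We use three kinds of functions of the bits $1\{x_t=a\}$.

- An *$s$-polynomial* has degree at most $s$, and the absolute values of its coefficients sum to at most $e^s$.
- An *$s$-circuit* is a Boolean function computed by an unbounded fan-in AND/OR/NOT circuit of size at most $e^s$, whose depth is bounded by a universal constant.
- An *$s$-simple function* is a sum of at most $e^s$ terms $Ap$, where $A$ is an $s$-circuit and $p$ is an $s$-polynomial that is non-negative on $\mathcal X$.

An $s$-simple function takes values in $[0,e^{2s}]$. A sum of $e^s$ such functions, or a product of two, is $O(s)$-simple. We only ever nest a constant number of these operations.

We rely on two published results.

**Approximate counting [1].** For all $1\le T\le N$, there is a circuit of constant depth and size $\mathrm{poly}(N)$ that accepts all $N$-bit strings of weight at most $T$ and rejects all those of weight at least $3T/2$.

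**Sandwiching ([7], with the duality of [4]).** If $A$ is computed by a constant-depth circuit of size $N$, then for every $\xi\in(0,1)$ there is a polynomial $p\ge A$ of degree $\mathrm{polylog}(N/\xi)$ such that $\mathrm E[p-A]\le\xi$ under uniform input bits.

## 3 Transfer to an Arbitrary Target

This section shows how to learn one model that dominates a whole family of functions on the target, each up to a factor equal to its total mass. The results of Sections 3 and 4 also hold on any subtree, with the same parameters.

### 3.1 Polynomial Upper Bounds

Since the target is arbitrary, we need upper bounds that hold at every point.

**Lemma 1** *(i) Let $F(x)=\sum_tF_t(c_t(x),x_t)$ with $F_t\ge0$, and let $\Delta>0$. There is a $\mathrm{poly}(\Lambda)$-circuit $A$ such that $1\{F\le\Delta\}\le A\le1\{F\le2\Delta\}$.*

*(ii) Let $\nu$ be a regular source, $g$ an $s$-simple function and $\xi\in(0,1)$. There is a $\mathrm{poly}(\Lambda,s,\ln\frac1\xi)$-polynomial $p\ge g$ such that $\mathrm E_\nu[p-g]\le\xi$.*

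**Proof:** (i) Write each integer $\lfloor4n\min(F_t,2\Delta)/\Delta\rfloor$ in unary with $8n$ bits. Each bit depends on at most $L$ coordinates. The total weight is at most $4n$ if $F\le\Delta$, and at least $7n$ if $F>2\Delta$. Apply approximate counting.

(ii) It suffices to treat a single circuit $A$ with error $\xi'=\xi e^{-2s}$. Give each pair $(t,c)$ an independent uniform seed of $b$ bits. Generate $x\sim\nu$ from the root down, using the seed of $(t,c_t(x))$ to choose $x_t$. Each bit $1\{x_t=a\}$ is a DNF in the seeds with at most $2^{bL}$ terms. Thus $A$ is a constant-depth circuit in the seeds, and it has an upper polynomial $p_0$ of degree $D=\mathrm{poly}(\Lambda,s,\ln\frac1\xi)$ and error $\xi'$.

Let $p(x)=\mathrm E[p_0\mid x]$. Then $p\ge A$ and $\mathrm E_\nu[p-A]\le\xi'$. Given $x$, the seeds remain independent, and the law of seed $(t,c)$ depends only on $(c_t(x),x_t)$. The conditional expectation of a parity of at most $D$ seed bits is therefore a function of at most $DL$ coordinates, bounded by one. The Fourier coefficients of $p_0$ are bounded by $\mathrm E|p_0|=\mathrm Ep_0\le2$. Hence $p$ has degree at most $DL$ and coefficient sum at most $2(bnV^L+1)^DV^{DL}$. ∎

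The next lemma shows that a circuit can tell whether two sources give a point comparable probabilities, except where a simple function of small norm is large.

**Lemma 2** *Let $\nu,\nu'$ be regular sources and let $S=\ln(\nu'/\nu)$. Let $m\ge1$ be an integer and $\Delta\ge4000bm$. There are a $\mathrm{poly}(\Lambda)$-circuit $A$ and a $\mathrm{poly}(\Lambda,m)$-simple function $g$ such that:*

*(a) $(\mathrm E_\nu g^2)^{1/2}\le2ne^{-m}$;*

*(b) wherever $g<1$, $A=0$ implies $S\le-\Delta/2$, and $A=1$ implies $|S|\le3\Delta$;*

*(c) $\mathrm E_\nu[Ae^{2|S|}]\le2e^{112b\Delta}$.*

**Proof:** Write $S=\sum_ts_t$, where $s_t\in[-b,b]$ is the log-ratio of the two tables at $t$. Let

$$\mu_t=-\mathrm E_\nu[s_t\mid x_{<t}]\ge0,\qquad U=\sum_t\mu_t,\qquad T=\sum_ts_t^2,\qquad M=S+U.$$

Note that $\mu_t$ depends only on $c_t(x)$. Since $y^2\le(2+b)(e^y-1-y)$ for $y\ge-b$, we have $\mathrm E_\nu[s_t^2\mid x_{<t}]\le3b\mu_t$.

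We use the inequality $e^{y-y^2/2}\le1+y+y^2/2$ for real $y$, as in [5], and $e^y\le1+2y$ on $[0,1]$. Taking conditional expectations one coordinate at a time gives, for all real $\theta$,

$$\mathrm E_\nu\, e^{\theta M-\theta^2(T+3bU)/2}\le1,\qquad \mathrm E_\nu\, e^{T/b^2-6U/b}\le1. \tag{2}$$

For $d\ge\Delta$, let $A'_d$ and $A''_d$ be the circuits of Lemma 1(i) for $U$ at threshold $d$ and for $T$ at threshold $24bd$. Set $A_d=A'_dA''_d$ and

$$g_d=A'_d(1-A''_d)+A_d\,(4M/d)^{2m}.$$

By the second bound in (2), the first term equals one with probability at most $e^{-12d/b}$. Where $A_d=1$ we have $T+3bU\le54bd$, so the first bound in (2) gives

$$\mathrm E_\nu[A_de^{\theta M}]\le e^{27\theta^2bd}. \tag{3}$$

Combining (3) with $|M|^{4m}\le(4m/(e\theta))^{4m}e^{\theta|M|}$ at $\theta^2=4m/(54bd)$ yields

$$\mathrm E_\nu[A_d(4M/d)^{4m}]\le2\Big(\frac{3456\,bm}{e\,d}\Big)^{2m}\le2e^{-2m}.$$

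The two terms of $g_d$ have disjoint supports, so $\mathrm E_\nu g_d^2\le3e^{-2m}$.

Take $A=A_\Delta$, and let $g$ be the sum of $g_d$ over the scales $d=2^j\Delta$, $0\le j\le\lceil\log_2n\rceil$. Then (a) follows from the triangle inequality. Claim (c) follows from (3) with $\theta=\pm2$, since $U\le2\Delta$ where $A=1$.

For (b), suppose $g(x)<1$, and let $d$ be the smallest scale with $U(x)\le d$. It exists because $U\le nb$. Then $A_d(x)=1$ and $|M(x)|<d/4$. If $d=\Delta$, then $A=1$ and $|S|\le5\Delta/4$. Otherwise $U>d/2\ge\Delta$, and so $-3U/2<S<-U/2<-\Delta/2$. If in addition $A=1$, then $U\le2\Delta$, which gives $|S|\le3\Delta$. ∎

**Lemma 3** *Let $\nu,Q$ be regular sources, $\chi$ an $s$-simple function, $\beta\in\{\frac12,1\}$, $\Gamma\ge1$ and $\xi\in(0,1)$. There is a non-negative $\mathrm{poly}(\Lambda,s,\ln\frac\Gamma\xi)$-polynomial $p$ such that*

$$p\ge(Q/\nu)^\beta\chi\ \text{ on }\{Q\le\Gamma\nu\},\qquad \mathrm E_\nu\big(p-(Q/\nu)^\beta\chi\big)_+\le\xi.$$

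**Proof:** Let $\xi'=\xi e^{-2s}/6$, $m=\lceil\ln(2n\Gamma/\xi')\rceil$ and $\Delta=4000bm$. Apply Lemma 2 with $\nu'=Q$. Let $r$ be the least integer with $2\cdot4^{-r}e^{112b\Delta}\le\xi'$. The Taylor polynomial $E_{2r}$ of the exponential has even degree $2r$, so it is positive on the real line. It satisfies $|E_{2r}(y)-e^y|\le4^{-r}e^{2|y|}$. Consider the simple function

$$G=\Gamma g+A\,E_{2r}(\beta S)+\xi'.$$

We have $G\ge e^{\beta S}$ on $\{Q\le\Gamma\nu\}$, by the following cases.

- If $g\ge1$, then $G\ge\Gamma$.
- If $g<1$ and $A=0$, then $e^{\beta S}\le e^{-\Delta/4}\le\xi'$.
- If $g<1$ and $A=1$, the Taylor error is at most $4^{-r}e^{6\Delta}\le\xi'$.

By (a) and (c), $\mathrm E_\nu(G-e^{\beta S})_+\le3\xi'$. Since $\chi\le e^{2s}$, it remains to apply Lemma 1(ii) to $G\chi$ with error $\xi/2$. ∎

### 3.2 Fitting the Target

We use online gradient ascent in the following form.

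**Lemma 4** *Let $y(w,z)$ be a vector of norm at most $G$, defined for $w$ in the Euclidean ball of radius $\varrho$ and a random $z$. With $N=\mathrm{poly}(G,\varrho,1/\zeta)$ samples of $z$ and evaluations of $y$, one can compute $w_1,\dots,w_N$ in the ball such that, with probability at least $1-\zeta$, for all $w$ in the ball,*

$$\frac1N\sum_i\mathrm E_z\langle y(w_i,z),\,w-w_i\rangle\le\zeta.$$

**Proof:** Run projected gradient ascent on the vectors $y_i=y(w_i,z_i)$, with a fresh $z_i$ in each round. By [23], $\frac1N\sum_i\langle y_i,w-w_i\rangle=O(G\varrho/\sqrt N)$ for all $w$ in the ball. The errors $e_i=\mathrm E_zy(w_i,z)-y_i$ are martingale differences. Hence $\varrho\|\frac1N\sum_ie_i\|$ and $\frac1N\sum_i\langle e_i,w_i\rangle$ have second moments at most $4G^2\varrho^2/N$, and Markov's inequality concludes. ∎

We can now prove the main result of this section.

**Theorem 5** *Suppose we are given samples from an arbitrary $P$, a list $\mathcal N$ of regular sources, parameters $s,\Gamma\ge1$, $\xi\in(0,1)$, $\beta\in\{\frac12,1\}$, and a procedure computing a function $\omega$ with $0\le\omega\le\Gamma\mathcal N^*$. In time $W=\exp(\mathrm{poly}(\Lambda,s,\ln\frac{\Gamma|\mathcal N|}\xi))$, one can compute a model $R$ and a feature map $\psi$ for which the following holds with probability at least $1-\xi$.*

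*We have $\|\psi\|\le W$. For every regular source $Q$ and every $s$-simple $\chi$, with $F=Q^\beta\omega^{1-\beta}\chi$, there is a non-negative function $u=\langle w,\psi\rangle$, $\|w\|\le1$, such that*

$$F\le uR\ \text{ on }\{Q\le\Gamma\mathcal N^*\},\qquad \mathrm E_Pu\le(1+\xi)\sum_xF(x)+\xi.$$

When $\beta=1$, the function $\omega$ plays no role.

**Proof:** Let $\zeta=\xi/8$, and let $\bar\nu$ be the uniform mixture of $\mathcal N$. Partition $\mathcal X$ into cells $C_\nu$ according to the first $\nu$ attaining $\mathcal N^*(x)$. With $\kappa=(\omega/\mathcal N^*)^{1-\beta}\le\Gamma$, we have $F=\nu\kappa(Q/\nu)^\beta\chi$ on $C_\nu$.

Let $p_\nu$ be the polynomial of Lemma 3 with error $\zeta/(\Gamma|\mathcal N|)$, and define

$$g=\sum_\nu1_{C_\nu}\frac\nu{\bar\nu}\,\kappa\,p_\nu.$$

Then $g\ge0$, $\bar\nu g\ge F$ on $\{Q\le\Gamma\mathcal N^*\}$, and $\mathrm E_{\bar\nu}g\le\sum_xF(x)+\zeta$.

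Let $\phi$ list the products of the functions $1_{C_\nu}\kappa\nu/\bar\nu$ with all monomials up to the degree bound of Lemma 3. Scale $\phi$ by $|\mathcal N|$ times the coefficient bound of that lemma. Then $g=\langle w^*,\phi\rangle$ with $\|w^*\|\le1$. The map $\phi$ does not depend on $Q$ or $\chi$, and its dimension and norm are bounded by a quantity of the same form as $W$.

*Fitting.* Let $r_w=\zeta+\langle w,\phi\rangle_+$. Apply Lemma 4 with radius $1/\zeta$ to

$$y=\frac{\phi(x)}{r_w(x)}-\phi(x')\,1\{\langle w,\phi(x')\rangle>0\},\qquad x\sim P,\quad x'\sim\bar\nu.$$

At every $w$, using $g\ge0$ for the second inequality,

$$\mathrm E\langle y,w\rangle\le1+\zeta-\mathrm E_{\bar\nu}r_w\le1,\qquad \mathrm E\langle y,w^*\rangle\ge\mathrm E_P[g/r_w]-\mathrm E_{\bar\nu}g.$$

Let $r$ be the average of the $r_{w_i}$. Comparing with $0$ and with $w^*/\zeta$, and using the convexity of $1/r$, gives

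$$\mathrm E_{\bar\nu}r\le1+2\zeta,\qquad \mathrm E_P[g/r]\le\mathrm E_{\bar\nu}g+2\zeta. \tag{4}$$

*Normalizing.* For a prefix $v$, let $m(v)=\mathrm E_{\bar\nu}[r\mid v]$. Estimate it by an average $\widetilde m(v)$ over random completions of $v$. The random numbers are drawn once, stored, and used for all $v$.

The function $r$ lies between $\zeta$ and $\zeta+\max\|\phi\|/\zeta$, and there are at most $2V^n$ prefixes. By Hoeffding's inequality and a union bound, a number of completions within the time bound makes all estimates accurate to a factor $1\pm\zeta/(2n)$, with probability at least $1-\zeta$.

Define $R(a\mid v)\propto\bar\nu(a\mid v)\widetilde m(va)$. Each such conditional is at least $1-\zeta/n$ times that of the distribution $\bar\nu r/\mathrm E_{\bar\nu}r$. Therefore

$$R\ge\frac{1-\zeta}{1+2\zeta}\,\bar\nu r\ge\frac\zeta2\,\bar\nu.$$

Take $\psi=\phi\bar\nu/R$ and $u=g\bar\nu/R$. By (4), $\mathrm E_Pu\le(1+4\zeta)(\sum_xF(x)+3\zeta)$, which proves the theorem. ∎

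## 4 Approximate Sources

This section extracts from any model $R$ a list of sources that covers a given source wherever that source overlaps $R$. The length and quality of the list do not depend on how complicated $R$ is.

We measure overlap by $\mu(x)=\sqrt{Q(x)R(x)}$. By the Cauchy–Schwarz inequality, every set $E$ satisfies

$$\mu(E)\le\min\big(\sqrt{Q(E)},\sqrt{R(E)}\big). \tag{5}$$

**Lemma 6** *Let $\eta\in(0,1)$. There is $B_1=\exp(\mathrm{poly}(\Lambda,\ln\frac1\eta))$ with the following property. Given any model $R$, one can compute in time $\mathrm{poly}(B_1)$ a list $\mathcal N$ of at most $B_1$ regular sources such that, for each source $Q$, with probability at least $1-\eta$,*

$$\mu\{Q>B_1\mathcal N^*\}\le\eta/2.$$

**Proof:** Set

$$z=\ln(12L/\eta),\quad z_1=(1+L)(8Lz+2),\quad y=2z_1+2z,\quad J=\lceil100Ly\rceil.$$

Draw $N=\lceil72nV^L/\eta^3\rceil$ samples $x^1,\dots,x^N$ from $R$. Let $R_t^x$ denote the law under $R$ of the block $I_t$ given the prefix $x_{<t}$.

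*Construction.* Working up from the leaves, we build a list $\mathcal N_{t,c}$ of sources on $I_t$ for each node $t$ and context $c$. Let $t_1,t_2$ be the children of $t$. A *candidate* consists of an arbitrary root table $q$ and, for each root value $a$, sources $\nu_1^a\in\mathcal N_{t_1,ca}$ and $\nu_2^a\in\mathcal N_{t_2,ca}$. The list $\mathcal N_{t,c}$ contains the uniform source. For each $i$ with $c_t(x^i)=c$, it also contains a candidate that minimizes $H(\cdot,R_t^{x^i})$ up to an additive $1/n$.

To find this candidate, note that $1-H=\sum_a\sqrt{q(a)}\,w_a$, where

$$w_a=\sum_v\sqrt{(\nu_1^a\otimes\nu_2^a)(v)\,R_t^{x^i}(a,v)}.$$

Each $w_a$ is the mean under $R_t^{x^i}$ of a computable non-negative variable of second moment at most one. With probability at least $1-\eta/2$, sampling estimates all these quantities, for all pairs and throughout the construction, to within $1/(2n\sqrt V)$. We assume this event. For each $a$, choose the pair with the largest estimate, and take $q(a)$ proportional to the square of that estimate (any $q$ if all are zero). This maximizes the estimate of $1-H$, which is within $1/(2n)$ of the true value for every candidate.

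A *splice* is a source on the whole tree built as follows. Choose a set of at most $J$ nodes that is closed under taking ancestors, and give these nodes uniform tables. At most $J+1$ subtrees $I_t$ remain. On each of them, use one member of $\bigcup_c\mathcal N_{t,c}$. There are at most $(n+1)^J(V^L+N)^{J+1}$ splices, and $\mathcal N$ consists of their regular versions.

*Step 1: the sampled conditionals are close to those of $Q$.* Let $e_t(x)=H(Q_t^{c_t(x)},R_t^x)$. Fix a level $j$. The coordinates split into consecutive blocks: the single nodes above level $j$, and the subtrees rooted at level $j$. Summing out these blocks from last to first, and using $(1-\theta)e^\theta\le1$, gives

$$\sum_x\mu(x)\exp\Big(\sum_{t\text{ at level }j}e_t(x)\Big)\le1.$$

Hence $\mu\{\sum_te_t>Lz\}\le Le^{-z}=\eta/12$.

Let $e_t^*(c)$ be the least $e_t(x^i)$ over the samples with context $c$, or one if there is no such sample. Among $N+1$ independent draws from $R$, at most $V^L$ are strict minimizers of $e_t$ within their context. By exchangeability, the set

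$$\{x:\ e_t^*(c_t(x))>e_t(x)\text{ for some }t\}$$

has expected $R$-mass at most $nV^L/N$. By Markov's inequality and (5), its $\mu$-mass is at most $\eta/6$ with probability at least $1-\eta/2$. We assume this event too. Define

$$\pi_t(c)=\min\Big(\tfrac12,\ (1+L)\big(8e_t^*(c)+\tfrac2n\big)\Big),\qquad Z(x)=\sum_t\pi_t(c_t(x)).$$

We have shown that $\mu\{Z>z_1\}\le\eta/4$.

*Step 2: rounding errors do not compound.* Let $\nu_t^c$ be the member of $\mathcal N_{t,c}$ closest to $Q_t^c$, and let $\gamma_t(c)=H(Q_t^c,\nu_t^c)$. Define

$$v_t(c)=1-\mathrm E_{Q_t^c}\prod_{t'\in I_t}\big(1-\pi_{t'}(c_{t'})\big).$$

We claim that $\gamma_t\le\kappa_jv_t$ if $I_t$ has at most $j$ levels, where $\kappa_j=2(1+1/L)^j<6$. Both sides vanish for an empty subtree.

For the inductive step, let

$$\bar\gamma=1-\mathrm E_a[(1-\gamma_{t_1})(1-\gamma_{t_2})],\qquad \bar v=1-\mathrm E_a[(1-v_{t_1})(1-v_{t_2})],$$

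where $a\sim q_t(\cdot\mid c)$ and the children have context $ca$. The candidate with the root table of $Q_t^c$ and the best children has $H$-distance $\bar\gamma$ from $Q_t^c$. Two triangle inequalities through the best sampled conditional give $\sqrt{\gamma_t}\le\sqrt{\bar\gamma}+2\sqrt{e_t^*}+1/\sqrt n$. This is trivially true if no sample has context $c$. Therefore

$$\gamma_t\le(1+1/L)\bar\gamma+(1+L)(8e_t^*+2/n). \tag{6}$$

For $\kappa\ge1$ and $v,v'\in[0,1]$, we have

$$1-(1-\kappa v)_+(1-\kappa v')_+\le\kappa\big(1-(1-v)(1-v')\big).$$

The inductive hypothesis thus gives $\bar\gamma\le\kappa_{j-1}\bar v$. Also, $v_t=\bar v+(1-\bar v)\pi_t$. If $\bar v\ge\frac12$ or $\pi_t=\frac12$, then $\kappa_jv_t\ge1\ge\gamma_t$. Otherwise, (6) gives $\gamma_t\le\kappa_j\bar v+\pi_t\le\kappa_jv_t$. This proves the claim.

*Step 3: few nodes fail.* Say that $t$ *fails* at $x$ if $Q_t^c(x_{I_t})>4\nu_t^c(x_{I_t})$, where $c=c_t(x)$. On this event $Q_t^c\le4(\sqrt{Q_t^c}-\sqrt{\nu_t^c})^2$, so its probability under $Q_t^c$ is at most $8\gamma_t\le48v_t$.

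Fix a level $j$ and condition $Q$ on the coordinates above it. The subtrees at level $j$ are then independent, and $Y=\sum_{t\text{ at level }j}v_t(c_t)$ is determined.

The product of $1-\pi_{t'}$ over all nodes of these subtrees has conditional mean at most $e^{-Y}$, and it is at least $4^{-Z}$. Thus

$$Q\{Y>y,\ Z\le z_1\}\le4^{z_1}e^{-y}\le e^{-2z}.$$

If $Y\le y$, the number $X$ of failures at level $j$ satisfies $\mathrm E\,2^X\le e^{48y}$. Thus

$$Q\{Y\le y,\ X\ge100y\}\le e^{-y}\le e^{-2z}.$$

Summing over the levels and using (5), the points with $Z\le z_1$ and more than $J$ failures have $\mu$-mass at most $\sqrt{2L}\,e^{-z}\le\eta/6$.

*Step 4: splicing.* Outside a set of $\mu$-mass at most $\eta/2$, at most $J$ nodes fail. For such an $x$, give uniform tables to the nodes that fail together with all their ancestors. The root $t$ of each remaining subtree does not fail, and we use $\nu_t^{c_t(x)}$ there. This splice $\nu$ satisfies $Q(x)\le V^J4^{J+1}\nu(x)$. Passing to its regular version costs at most a factor of two. ∎

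To use Theorem 5, we need the uncovered set to be bounded by a simple function.

**Theorem 7** *There are $B$ and $s$, with $\ln B,s\le\mathrm{poly}(\Lambda,\ln\frac1\eta)$, for which the list of Lemma 6 has at most $B$ members and satisfies the following. For each regular source $Q$, with probability at least $1-\eta$, there is an $s$-simple function $\chi$ such that*

$$\chi\ge1\ \text{ on }\{Q>B\mathcal N^*\},\qquad \sum_x\sqrt{Q(x)R(x)}\,\chi(x)\le\eta.$$

**Proof:** Let $m=\lceil\ln(8nB_1/\eta)\rceil$, $\Delta=4000bm$ and $B=e^{3\Delta}\ge B_1$. For each $\nu\in\mathcal N$, apply Lemma 2 with base distribution $Q$ and $S=\ln(\nu/Q)$, obtaining $A_\nu$ and $g_\nu$. Define

$$\chi=\prod_\nu(1-A_\nu)+\sum_\nu g_\nu.$$

The product is a single circuit, so $\chi$ is simple. If $\chi(x)<1$, then some $\nu$ has $A_\nu(x)=1$ and $g_\nu(x)<1$, and hence $Q(x)\le B\nu(x)$.

If $A_\nu(x)=0$ and $g_\nu(x)<1$, then $Q(x)\ge e^{\Delta/2}\nu(x)>B_1\nu(x)$. Therefore

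$$\chi\le1\{Q>B_1\mathcal N^*\}+2\sum_\nu g_\nu.$$

Since $\sum_x\mu(x)g_\nu(x)\le(\mathrm E_Qg_\nu^2)^{1/2}\le2ne^{-m}$, Lemma 6 gives $\sum_x\mu(x)\chi(x)\le\eta/2+4nB_1e^{-m}\le\eta$. ∎

## 5 Guarantees for Arbitrary Targets

### 5.1 The Algorithm

We now combine Theorems 5 and 7 in a recursion over the tree. At most target points, either the list will cover the source, or the model will exceed the source by a wide margin. Set

$$K=13(3V)^L/\delta^2,\qquad \tau_j=\delta^2(3VK)^{j-L},\qquad \eta=\tau_0/(9K^2).$$

Let $B$ and $s$ be given by Theorem 7 for this $\eta$. They are the same at every level, and $\ln K$, $\ln\frac1\eta$, $\ln B$ and $s$ are all $\mathrm{poly}(\Lambda)$.

**Lemma 8** *Consider a subtree with at most $j\le L$ levels and any distribution $P$ on its assignments. From samples of $P$, one can compute in time $\exp(\mathrm{poly}(\Lambda))$ a model $R$ and a list $\mathcal N$ of at most $B$ regular sources with the following property. For each regular source $Q$, except with probability $13(3V)^j/K$ over the run and an independent $x\sim P$,*

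*(i) $Q(x)\le KR(x)$, and*

*(ii) $Q(x)\le\tau_jR(x)$ or $Q(x)\le B\mathcal N^*(x)$.*

**Proof:** The claim is trivial for an empty subtree. Otherwise, we proceed in three steps.

*Merging.* For each root value $a$ and each child $i\in\{1,2\}$, run the algorithm on the marginal of $P$ on the subtree of that child, obtaining $R_i^a$ and $\mathcal N_i^a$. Define

$$R_0(a,v_1,v_2)=\tfrac1VR_1^a(v_1)R_2^a(v_2).$$

Let $\mathcal N_0$ consist of the sources $\frac1V\,\nu_1\otimes\nu_2$, where $\nu_1\in\mathcal N_1^a$ and $\nu_2\in\mathcal N_2^a$ for some $a$. Put $\Gamma=VB^2$, so that $|\mathcal N_0|\le\Gamma$.

Suppose that (i) and (ii) hold at $x$ for each of the $2V$ runs, applied to the corresponding conditional source of $Q$. Consider the two runs for the actual root value of $x$. If one of them satisfies the first alternative of (ii), then (i) for the other gives

$$Q(x)\le VK\tau_{j-1}R_0(x)=\tfrac13\tau_jR_0(x). \tag{7}$$

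Otherwise both satisfy the second alternative, and

$$Q(x)\le\Gamma\mathcal N_0^*(x). \tag{8}$$

*Fitting.* Apply Theorem 5 to $\mathcal N_0$ with $\beta=1$ and $\xi=\eta$, obtaining a model $R'$. Take $\chi=1$, so that $\mathrm E_Pu\le3$. By Markov's inequality, except with probability $\eta+9/K$, (8) implies

$$Q(x)\le\tfrac K3R'(x). \tag{9}$$

*Shortening.* Apply Theorem 7 to $R'$, obtaining $\mathcal N$ and, except with probability $\eta$, a function $\chi$ for $Q$. Then apply Theorem 5 to the old list $\mathcal N_0$ with $\beta=\frac12$, $\xi=\eta$ and $\omega=\min(R',\Gamma\mathcal N_0^*)$, obtaining a model $R''$. The algorithm does not need to know $\chi$.

The function $F=\sqrt{Q\omega}\,\chi$ has mass at most $\eta$, so $\mathrm E_Pu\le3\eta$. Except with probability $\eta+1/K$, (8) therefore implies $F(x)\le3\eta KR''(x)$.

Now (8) and (9) give $\omega(x)\ge Q(x)/K$. If also $Q(x)>B\mathcal N^*(x)$, then $\chi(x)\ge1$, and

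$$Q(x)\le\sqrt K\,F(x)\le3\eta K^{3/2}R''(x)\le\tfrac13\tau_0R''(x). \tag{10}$$

The algorithm returns $\mathcal N$ and $R=(R_0+R'+R'')/3$. In case (7), both (i) and (ii) hold, since $\tau_j\le1$. In case (8), (i) follows from (9) and (ii) from (10). As $\eta\le1/K$, the total failure probability is at most

$$2V\cdot13(3V)^{j-1}/K+13/K\le13(3V)^j/K.$$

There are at most $(2V)^{L+1}$ recursive calls. Evaluating $R'$ uses only an explicit list, and evaluating $R''$ uses only that list and $R'$. Thus each call adds $\exp(\mathrm{poly}(\Lambda))$ to the running time and to the cost of evaluating the final model. ∎

The following is our main theorem.

**Theorem 9** *From samples of any distribution $P$ on $\mathcal X$, one can compute in time $W=\exp(\mathrm{poly}(L,\ln(nV/\delta)))$ a model $\widehat P\ge\delta V^{-n}$ and a feature map $\psi$ with the following property. For each source $Q$, with probability at least $1-2\delta$, we have $\|\psi\|\le W$, and there is a non-negative function $u_Q=\langle w_Q,\psi\rangle$, $\|w_Q\|\le1$, such that*

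$$P\big\{Q/\widehat P>u_Q\big\}\le\delta,\qquad \mathrm E_P\,u_Q\le1+8\delta.$$

**Proof:** Apply Lemma 8 to the whole tree and to the regular version $Q^\circ$. Its failure probability is $\delta^2$. So with probability at least $1-\delta$ over the run, all points outside a set of $P$-mass $\delta$ satisfy $Q^\circ\le\delta^2R$ or $Q^\circ\le B\mathcal N^*$.

Apply Theorem 5 to $\mathcal N$ with $\Gamma=B$, $\beta=1$, $\chi=1$ and $\xi=\delta$. With probability at least $1-\delta$, it gives $R'$ and $u$ such that $\mathrm E_Pu\le1+2\delta$ and $Q^\circ\le uR'$ on $\{Q^\circ\le B\mathcal N^*\}$. Let

$$\widehat P=(1-2\delta)R'+\delta R+\delta V^{-n},\qquad u_Q=\frac1{1-\delta}\Big(\frac u{1-2\delta}+\delta\Big).$$

Under either alternative, $Q/\widehat P\le u_Q$. Since $\delta\le1/10$, we have $\mathrm E_Pu_Q\le1+8\delta$. Finally, append a constant coordinate to the feature map and double it. ∎

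### 5.2 Relative Entropy and Rényi Divergence

The conclusion of Theorem 9 is linear in $Q$, so it passes to mixtures. This gives (1), and a bound for transferring any hypothesis from $\widehat P$ to $P$.

**Theorem 10** *Let $P$ be any distribution on $\mathcal X$, and let $k\ge1$, $\epsilon\in(0,1)$ and $\alpha>1$. From samples of $P$, one can compute in time $\exp(\mathrm{poly}(L,\ln(nVk/\epsilon)))$ a model $\widehat P$ such that, with probability at least $1-\epsilon$,*

$$D_1(P\|\widehat P)\le\min_{Q\in\mathcal Q_k}D_1(P\|Q)+\epsilon,$$

*and, for all $h$ and $f$,*

$$\mathcal L_P(h,f)\le\Big[(1+\epsilon)\,d_\alpha(P\|\mathcal Q_k)\,\mathcal L_{\widehat P}(h,f)\Big]^{\frac{\alpha-1}{2\alpha-1}}+\epsilon.$$

**Proof:** Fix $Q=\sum_i\lambda_iQ_i\in\mathcal Q_k$ and apply Theorem 9 to each $Q_i$. With probability at least $1-2k\delta$, there is a set $E$ such that $P(E)\ge1-k\delta$ and $\mathrm E_P[1_EQ/\widehat P]\le1+8\delta$. Using $\ln y\le y-1$ on $E$, and $Q/\widehat P\le V^n/\delta$ outside it,

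$$\mathrm E_P\ln(Q/\widehat P)\le8\delta+k\delta+k\delta\ln(V^n/\delta). \tag{11}$$

Next, let $\theta=\frac{\alpha-1}{2\alpha-1}$, and let $\ell(x)\in[0,1]$ be the loss of $h$ at $x$. If $d_\alpha(P\|Q)$ is finite, then on the support of $P$,

$$P\ell=\Big(\frac{P^\alpha}{Q^{\alpha-1}}\Big)^{1-2\theta}\Big(\frac{PQ}{\widehat P}\Big)^{\theta}\big(\widehat P\,\ell^{1/\theta}\big)^{\theta}.$$

Hölder's inequality on $E$, together with $\ell^{1/\theta}\le\ell$, gives

$$\mathcal L_P(h,f)\le\big[(1+8\delta)\,d_\alpha(P\|Q)\,\mathcal L_{\widehat P}(h,f)\big]^\theta+k\delta.$$

Apply these two bounds to the respective minimizers in $\mathcal Q_k$, with $1/\delta$ a sufficiently large polynomial in $nVk/\epsilon$. ∎

## 6 Combining Rules for Hidden Sources

This section returns to the problem of combining hypotheses under a loss that is convex in its first argument. Theorem 5 of [22] shows that, when the sources are known, there is one combination that is accurate on every target close to their mixtures. We obtain the same guarantee from a pooled sample that does not say which source produced each point.

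The features of Theorem 9 represent the importance weight of every source, even when the sources are not identifiable. We use them in the manner of sleeping experts [6] and of universal adaptability [18], where the class of weights is assumed to be given.

**Theorem 11** *Let $P=\sum_{i=1}^k\lambda_iQ_i$, where the sources and weights are unknown and all $\lambda_i\ge\rho$. Suppose we are given hypotheses $h_1,\dots,h_m$ and examples $(x,f(x))$ with $x\sim P$. In time $\mathrm{poly}(m)\exp(\mathrm{poly}(L,\ln\frac{nV}{\rho\epsilon}))$, one can compute $h$ such that, with probability at least $1-\epsilon$,*

$$\mathcal L_{Q_i}(h,f)\le\min_j\mathcal L_{Q_i}(h_j,f)+\epsilon\qquad\text{for all }i.$$

*In particular, suppose that each source has a hypothesis with loss at most $\epsilon_0$. Then, for every target $P'$, every mixture $Q'$ of $Q_1,\dots,Q_k$ and every $\alpha>1$,*

$$\mathcal L_{P'}(h,f)\le\big[d_\alpha(P'\|Q')(\epsilon_0+\epsilon)\big]^{\frac{\alpha-1}\alpha}.$$

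**Proof:** Apply Theorem 9, and let $u_i=\langle w_{Q_i},\psi\rangle$. Since $Q_i/P\le1/\rho$,

$$\mathrm E_P\Big(\frac{Q_i}P-u_i\Big)_+\le\frac1\rho\Big(\delta+\mathrm E_P\big(1-P/\widehat P\big)_+\Big)\le\frac{\delta+\|P-\widehat P\|_1}\rho.$$

Also, $\mathrm E_P[u_i-Q_i/P]\le8\delta$. Inequality (11) with $Q=P$ and Pinsker's inequality bound $\|P-\widehat P\|_1$. Since $k\le1/\rho$, a choice of $1/\delta$ polynomial in $nV/(\rho\epsilon)$ ensures that, with probability at least $1-\epsilon/2$,

$$\mathrm E_P|u_i-Q_i/P|\le\epsilon/2\qquad\text{for all }i. \tag{12}$$

For $w=(w^1,\dots,w^m)$ in the unit ball, let $a_j(x)=\langle w^j,\psi(x)\rangle$. Let $h_w$ combine the $h_j$ with weights proportional to $(a_j)_+$, or with uniform weights if these all vanish. Let $\ell_j(x)$ be the loss of $h_j$, and let $\bar\ell_w(x)$ be the average of these losses with the same weights.

Apply Lemma 4 with $\zeta=\epsilon/2$ to the vector $y$ with blocks

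$$y^j=\psi(x)\big(\bar\ell_w(x)-\ell_j(x)+1\{a_j(x)<0\}\big).$$

We have $\langle y,w\rangle\le0$, because the terms with $a_j>0$ sum to zero and the others are non-positive.

Compare with the vector whose $j$th block is $w_{Q_i}$ and whose other blocks are zero. Since $u_i\ge0$, the average $\bar\ell$ of $\bar\ell_w$ over the iterates satisfies $\mathrm E_P[u_i(\bar\ell-\ell_j)]\le\epsilon/2$ for all $i$ and $j$. By (12), $\mathrm E_{Q_i}[\bar\ell-\ell_j]\le\epsilon$.

Let $h$ be the average of $h_w$ over the iterates. By convexity its loss is at most $\bar\ell$ at every point, which proves the first claim. The second follows from $\mathcal L_{Q'}(h,f)\le\epsilon_0+\epsilon$ and the inequality $\mathcal L_{P'}\le[d_\alpha(P'\|Q')\mathcal L_{Q'}]^{(\alpha-1)/\alpha}$ of [22, Lemma 1]. ∎

## 7 Conclusion

We showed that the log-loss of the best mixture of Markov sources can be matched in quasi-polynomial time on every target distribution, with no knowledge of the sources. The same algorithm yields a transfer bound in terms of the Rényi divergence. When the pooled data are a mixture of sources, it also yields a combining rule that is accurate on each of them.

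The running time has a large polylogarithmic exponent, which we have not optimized. The sources must share a known tree, and the output is a general model rather than a mixture. We leave open whether one can compete with mixtures of graphical models whose graphs are unknown and differ between the sources.
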